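\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\CIM}{CIM}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title[The diameter of the characteristic imset polytope]
{The Characteristic Imset Polytope on Six or More Nodes Has Diameter Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

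\begin{abstract}
Many algorithms for causal discovery walk along the edges of the characteristic imset polytope $\CIM_n$, or of the face $\CIM_G$ given by a skeleton $G=([n],E)$.
Restadh bounded their diameters by $2n-2$ and $|E|$, respectively.
We prove that the diameter of $\CIM_n$ is exactly $4$ for every $n\geq 6$.
We also prove that the diameter of $\CIM_G$ is at most $\lfloor |E|/2\rfloor$, and at most $\lfloor (n-1)/2\rfloor$ if $G$ is triangle-free. Paths attain both bounds.
\end{abstract}
\maketitle

\section{Introduction}

Score-based causal discovery can be carried out by walking along the edges of a convex polytope.
The diameter of that polytope measures how many steps such a walk may need when every step is chosen well.
Upper bounds are known, and we ask how far they can be lowered.

Write $[n]\coloneqq\{1,\dots,n\}$, and let $\GG$ be a directed acyclic graph (DAG) on $[n]$.
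We call $i\in S$ a \emph{top} of the set $S\subseteq[n]$ if all other nodes of $S$ are parents of $i$.
The \emph{characteristic imset} of $\GG$ has one coordinate for each $S\subseteq[n]$ with $|S|\geq2$, namely
\[
c_\GG(S)\coloneqq
\begin{cases}
1&\text{if $S$ has a top in $\GG$},\\
0&\text{otherwise}.
\end{cases}
\]
The \emph{characteristic imset polytope} and, for an undirected graph $G=([n],E)$, its face $\CIM_G$ are
\begin{align*}
\CIM_n&\coloneqq\conv\left(c_\GG\colon \GG\text{ a DAG on }[n]\right),\\
\CIM_G&\coloneqq\conv\left(c_\GG\colon \GG\text{ a DAG with skeleton }G\right).
\end{align*}
The \emph{distance} between two vertices of a polytope $P$ is the least number of edges in a walk from one to the other.
The \emph{diameter}, $\diam P$, is the largest distance that occurs.

Studen\'y, Hemmecke, and Lindner introduced characteristic imsets to express the search for a best-scoring DAG as a linear program \cite{SHL10}.
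Linusson, Restadh, and Solus then recognised several greedy algorithms as edge-walks on $\CIM_n$ and its faces \cite{LRS23}, and described all edges of $\CIM_G$ for trees and cycles \cite{LRS22}.
Facets have since been studied for tree skeletons \cite{HJS24} and for bounded in-degree \cite{CHP26}.
The diameter is known for two restricted families of DAGs.
Fixing an order of the nodes gives a product of simplices \cite{XY12}, and forbidding v-structures gives a polytope of diameter $2$ for $n\geq3$ \cite[Corollary 3.13]{LR23}.

To our knowledge, the best earlier bounds for $\CIM_n$ and $\CIM_G$ are those of Restadh \cite{R23}.
They are $\diam\CIM_G\leq|E|$ for every $G$, $\diam\CIM_G\leq n-2$ for trees (more precisely, the number of internal nodes), and $\diam\CIM_n\leq 2n-2$.
Restadh also found by computer that $\diam\CIM_n=n-1$ for $n\leq4$.
He suggested that the empty and the complete DAG are at distance $n-1$ for all $n$, and conjectured that $\diam\CIM_G$ is at most linear in $n$.

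We replace each of these three bounds by a sharp one.
In Section~\ref{sec: diameter} we show that $\diam\CIM_G\leq\lfloor|E|/2\rfloor$.
The same argument gives $\diam\CIM_G\leq n-2$ for every graph on $n\geq2$ nodes, and hence the conjectured linear bound.
In Section~\ref{subsec: triangle-free} we show that $\diam\CIM_G\leq\lfloor(n-1)/2\rfloor$ for all triangle-free graphs, in particular for trees.
Our main result, in Section~\ref{subsec: whole}, is that
\[
\diam\CIM_n=4\qquad\text{for all }n\geq6.
\]
There we also show that the empty and the complete DAG are at distance exactly $3$ for all $n\geq4$.
The only diameter of a polytope $\CIM_n$ that we leave undetermined is that of $\CIM_5$, which is $3$ or $4$.

\subsection{Background}

We speak of \emph{nodes} and \emph{arcs} of DAGs, and of \emph{vertices} of polytopes.
The set of parents of a node $v$ in $\GG$ is $\pa_\GG(v)$, and a node without parents is a \emph{source}.
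A set of nodes is \emph{ancestral} if it contains the parents of each of its nodes.
Forgetting the directions of the arcs gives the \emph{skeleton}.
A \emph{v-structure} is a pair of arcs $a\to v\leftarrow b$ with $a$ and $b$ non-adjacent.
We call $v$ a \emph{centre} of $\GG$ if it is the middle node of some v-structure.
The vertices of $\CIM_n$ correspond to Markov equivalence classes, which have the following description.

\begin{theorem}[\cite{SHL10,VP90}]
\label{thm: equivalence}
Two DAGs have the same characteristic imset if and only if their skeletons agree and their v-structures agree.
\end{theorem}

By acyclicity, a set has at most one top.
The imset is therefore a sum of contributions from the individual nodes (compare \cite{SH13}).
For $X\subseteq[n]$, let $c^X_\GG$ be the $0/1$-vector indicating the sets $S$, $|S|\geq 2$, that have a top in $X$.
It depends only on the parent sets of the nodes in $X$, and
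\begin{equation}
\label{eq: additive}
c_\GG=c_\GG^X+c_\GG^{[n]\setminus X}.
\end{equation}

Call an affine function \emph{binary} on a polytope if its value at every vertex is $0$ or $1$.
Our upper bounds rest on the following standard observation, which also underlies Naddef's bound for $0/1$-polytopes \cite{Nad89}.

\begin{lemma}
\label{lem: step}
Let $f_1,\dots,f_k$ be binary on a polytope $F$, and suppose that $f_1=\dots=f_k=1$ at some vertex of $F$.
Then from every vertex of $F$ we can reach such a vertex along at most $k$ edges of $F$.
\end{lemma}

\begin{proof}
A vertex that does not maximise $f_1$ has a neighbour where $f_1$ is larger, and hence equal to $1$.
So we reach the face $F\cap\{f_1=1\}$ in at most one step.
Its edges are edges of $F$, and we continue inside it by induction.
\end{proof}

We also recall a known family of edges. It is needed only for Proposition~\ref{prop: radius}.

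\begin{theorem}[{\cite{LRS23}; see \cite[Theorem 2.12]{R23}}]
\label{thm: add arc}
If the DAG $\HH$ arises from the DAG $\GG$ by adding one arc, then $\conv(c_\GG,c_\HH)$ is an edge of $\CIM_n$.
\end{theorem}

\section{Sharp bounds on the diameters}
\label{sec: diameter}

We start with a fixed skeleton $G$.
Let $\kappa(G)$ be the largest number of centres in a DAG with skeleton $G$.

\begin{proposition}
\label{prop: centres}
For every graph $G=([n],E)$ with $n\geq2$,
\[
\diam\CIM_G\leq\kappa(G)\leq\min\left\{\lfloor|E|/2\rfloor,\ n-2\right\}.
\]
\end{proposition}

For the proof we need a single binary function that prescribes all v-structures at a node.
Given a DAG $\DD$ with skeleton $G$, let $R_\DD(v)$ be the set of parents of $v$ that are non-adjacent to some other parent of $v$.
The v-structures at $v$ correspond to the non-adjacent pairs in $R_\DD(v)$.
Thus $v$ is a centre exactly when $R_\DD(v)\neq\emptyset$.
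By Theorem~\ref{thm: equivalence}, the sets $R_\DD(v)$, $v\in[n]$, and the vertex $c_\DD$ determine each other.

\begin{lemma}
\label{lem: indicators}
For every node $v$ and every $R\subseteq[n]$ there is an affine function $x_{v,R}$ such that, for all DAGs $\DD$ with skeleton $G$, the value $x_{v,R}(c_\DD)$ is $1$ if $R_\DD(v)=R$ and $0$ otherwise.
\end{lemma}

\begin{proof}
Let $\RR$ consist of the sets $R$ of neighbours of $v$ in which every node is non-adjacent to some other node of $R$. This includes $R=\emptyset$.
We always have $R_\DD(v)\in\RR$, so we can put $x_{v,R}=0$ for $R\notin\RR$.

If $R\in\RR$ is non-empty, then $v$ is the only possible top of $R\cup\{v\}$. Hence
\[
c_\DD(R\cup\{v\})=1\iff R\subseteq\pa_\DD(v)\iff R\subseteq R_\DD(v).
\]
Let $y_R$ be the coordinate indexed by $R\cup\{v\}$, and let $y_\emptyset=1$.
Going through $\RR$ from larger sets to smaller ones, the recursion
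\[
x_{v,R}\coloneqq y_R-\sum_{R'\in\RR,\ R'\supsetneq R}x_{v,R'}
\]
gives the required functions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: centres}]
Let $\GG$ and $\HH$ have skeleton $G$, and let $C$ be the set of centres of $\HH$.
Apply Lemma~\ref{lem: step} to the functions $x_{v,R_\HH(v)}$, $v\in C$, which all equal $1$ at $c_\HH$.
In at most $|C|$ steps we get from $c_\GG$ to a vertex $c_\DD$ with $R_\DD(v)=R_\HH(v)$ for all $v\in C$.
In particular, the set $C'$ of centres of $\DD$ contains $C$.

Now $R_\DD(v)=R_\HH(v)$ for every $v$ outside $C'\setminus C$.
The equations $x_{v,R_\HH(v)}=1$ for these $v$ define a face containing $c_\DD$ and $c_\HH$.
Inside it, apply Lemma~\ref{lem: step} to $x_{v,\emptyset}$, $v\in C'\setminus C$.
This takes us to $c_\HH$, and the whole walk has at most $|C'|\leq\kappa(G)$ steps.

Finally, each centre is the head of at least two arcs, and the first two nodes in a topological order are never centres.
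This gives the second inequality.
\end{proof}

Related bounds for $0/1$-polytopes, in terms of the number of non-zero coordinates of a vertex, appear in \cite{BDKS21}.
The next example is from \cite[Example 2.9]{R23}.
It shows that $\lfloor|E|/2\rfloor$ is optimal for every value of $|E|$.

\begin{example}
\label{ex: path}
Let $G$ be the path on $n$ nodes.
The non-constant coordinates of $\CIM_G$ record which internal nodes are centres, and the possible sets of centres are the independent sets of internal nodes.
Suppose that the symmetric difference of two such sets is disconnected.
Exchanging one of its components produces two other vertices with the same midpoint, so the original two are not adjacent.
Hence the number of centres changes by at most one along an edge.
It ranges from $0$ to $\lfloor(n-1)/2\rfloor$, so $\diam\CIM_G=\lfloor(n-1)/2\rfloor=\lfloor|E|/2\rfloor$.
\end{example}

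\subsection{Triangle-Free Graphs}
\label{subsec: triangle-free}

By Proposition~\ref{prop: centres}, no tree on $n$ nodes gives a larger diameter than the path.
This remains true for all triangle-free graphs, although $\kappa(G)$ can then be as large as $n-2$, as it is for $K_{2,n-2}$.

\begin{theorem}
\label{thm: triangle-free}
If $G$ is a triangle-free graph on $n$ nodes, then $\diam\CIM_G\leq\lfloor(n-1)/2\rfloor$.
Equality holds for the path.
\end{theorem}

The proof uses the inequalities $x_{v,R}\geq0$ and \eqref{eq: link} below.
For trees, these are closely related to the star and bidirected-edge inequalities of \cite{HJS24}.

\begin{proof}
Since $G$ has no triangles, every DAG $\DD$ with skeleton $G$ satisfies
\begin{equation}
\label{eq: triangle-free}
R_\DD(v)=
\begin{cases}
\pa_\DD(v)&\text{if }|\pa_\DD(v)|\geq2,\\
\emptyset&\text{otherwise}.
\end{cases}
\end{equation}
Fix two such DAGs $\GG$ and $\HH$, and put
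\[
\Delta\coloneqq\{v\colon R_\GG(v)\neq R_\HH(v)\},\qquad P(v)\coloneqq R_\GG(v)\cup R_\HH(v).
\]

\emph{Step 1: a face containing both vertices.}
Whenever $u\in R_\GG(v)$ and $v\in R_\HH(u)$, we call the pair $\{u,v\}$ \emph{linked}.
In this case $u\to v$ in $\GG$ and $v\to u$ in $\HH$, so both nodes lie in $\Delta$.
No DAG contains both arcs, and therefore
\begin{equation}
\label{eq: link}
x_{v,R_\GG(v)}+x_{u,R_\HH(u)}\leq1
\end{equation}
is valid on $\CIM_G$.
Let $F$ be the face on which \eqref{eq: link} is tight for all linked pairs, and on which $x_{v,R}=0$ for all $v$ and all $R\notin\{R_\GG(v),R_\HH(v)\}$.
It contains $c_\GG$ and $c_\HH$.

At a vertex $c_\DD$ of $F$, each $R_\DD(v)$ equals $R_\GG(v)$ or $R_\HH(v)$.
For $v\in\Delta$ we say accordingly that $v$ is in \emph{state} $\GG$ or $\HH$.
The linked pairs form a graph on $\Delta$, whose connected components we call \emph{blocks}.
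Equality in \eqref{eq: link} says that linked nodes are in the same state.
So each block has a state, and this state is recorded by one binary function on $F$.

\emph{Step 2: the walk.}
Call a block \emph{early} if it has at least two nodes, or if it is a singleton $\{v\}$ with $|R_\HH(v)|\leq|R_\GG(v)|$.
Starting from $c_\GG$, use Lemma~\ref{lem: step} in $F$ to reach a vertex at which all early blocks are in state $\HH$.
From now on, $\DD$ denotes a fixed DAG representing this vertex.
Pass to the face of $F$ on which the blocks that are in state $\HH$ at $c_\DD$ keep that state, and use Lemma~\ref{lem: step} on the remaining blocks to reach $c_\HH$.

Call a block \emph{paid} if it is early or is in state $\GG$ at $c_\DD$.
The walk has at most one step for each paid block.
We claim that
\begin{equation}
\label{eq: child}
\text{if $\{v\}$ is a paid block, then some node of $P(v)$ is a child of $v$ in $\DD$.}
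\end{equation}
Indeed, let $R$ be the one of $R_\GG(v)$ and $R_\HH(v)$ that differs from $R_\DD(v)$.
Whether or not $\{v\}$ is early, we have $|R|\geq|R_\DD(v)|$.
Thus $R\not\subseteq R_\DD(v)$, and in particular $|R|\geq2$.
By \eqref{eq: triangle-free} we get $R\not\subseteq\pa_\DD(v)$, which proves \eqref{eq: child}.

\emph{Step 3: counting the paid blocks.}
\emph{Mark} an arc $v\to u$ of $\DD$ if $v\in\Delta$, $u\in P(v)$, and $u$ is not in the block of $v$.
Every marked arc $v\to u$ satisfies
\begin{equation}
\label{eq: marked}
v\notin P(u)\qquad\text{and}\qquad\pa_\DD(u)=\{v\}.
\end{equation}
To see this, suppose that $u\in R_\GG(v)$; the case $u\in R_\HH(v)$ is symmetric.
Then $v\notin R_\GG(u)$ because $u\to v$ in $\GG$, and $v\notin R_\HH(u)$ because $u$ and $v$ are not linked.
So $v\notin P(u)$.
Hence $R_\DD(u)$ misses the parent $v$ of $u$, and \eqref{eq: triangle-free} shows that $u$ has no other parent.

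Call a node an \emph{entry} if it is a source of $\DD$ or the head of a marked arc.
Let $m$ be the number of marked arcs and $q$ the number of nodes that are not entries.
By \eqref{eq: marked}, distinct marked arcs have distinct heads.
Since $\DD$ also has a source,
\begin{equation}
\label{eq: budget}
q+m\leq n-1.
\end{equation}
For a paid block $B$, let $q_B$ be the number of its nodes that are not entries, and let $m_B$ be the number of marked arcs with tail in $B$.
We show that $q_B+m_B\geq2$.

Suppose first that $B$ contains an entry $u$.
As $u\in\Delta$, we have $|P(u)|\geq2$.
Either $u$ is a source or, by \eqref{eq: marked}, its only parent lies outside $P(u)$.
So every $w\in P(u)$ is a child of $u$ in $\DD$.
If $w\notin B$, then $u\to w$ is marked.
If $w\in B$, then $w$ has a parent in its own block, so by \eqref{eq: marked} it is not an entry.
Hence $q_B+m_B\geq|P(u)|\geq2$.

Suppose next that $B$ contains no entry, so that $q_B=|B|$.
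If $|B|\geq2$ we are done, and if $|B|=1$ then \eqref{eq: child} gives $m_B\geq1$.

Summing over the paid blocks and using \eqref{eq: budget}, we find that there are at most $(n-1)/2$ of them.
Equality for the path is Example~\ref{ex: path}.
\end{proof}

\subsection{The Full Polytope}
\label{subsec: whole}

Walks become much shorter once the skeleton is allowed to change.
We write $d(\GG,\HH)$ for the distance between $c_\GG$ and $c_\HH$ in $\CIM_n$, and we assume that $n\geq3$.
Let $\EE$ be the DAG without arcs and let $\KK$ be a complete DAG.
All coordinates of $c_\EE$ are $0$, and all coordinates of $c_\KK$ are $1$.

For $i\in[n]$, consider the face
\[
F_i\coloneqq\{c\in\CIM_n\colon c(S)=1\text{ for all }S\ni i\}.
\]
It contains $c_\GG$ whenever $i$ is the top of $[n]$ in $\GG$.
For $i\neq j$, take a complete DAG whose first two nodes are $i$ and $j$, delete the arc between them, and call the result $\MM_{ij}$.
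Its imset is $0$ at $\{i,j\}$ and $1$ everywhere else.
These vertices connect the faces $F_i$.

\begin{proposition}
\label{prop: hub}
The vertex $c_{\MM_{ij}}$ is adjacent to every vertex of $F_i$ and to every vertex of $F_j$.
\end{proposition}

\begin{proof}
By symmetry it suffices to treat $F_i$.
Let $Q\supseteq F_i$ be the face given by $c(S)=1$ for all $S\ni i$ other than $\{i,j\}$.
It contains $c_{\MM_{ij}}$.

Let $c_\DD$ be any vertex of $Q$ with $c_\DD(\{i,j\})=0$, so that $i$ and $j$ are non-adjacent in $\DD$.
For every other node $k$, the set $\{i,j,k\}$ has a top, which can only be $k$.
Thus $i\to k\leftarrow j$.
For distinct $k,l\notin\{i,j\}$, the top of $\{i,k,l\}$ is then $k$ or $l$, so $k$ and $l$ are adjacent.
Hence $\DD$ has the skeleton and the v-structures of $\MM_{ij}$, and $c_\DD=c_{\MM_{ij}}$.

So $c_{\MM_{ij}}$ is the only vertex of $Q$ at which the binary function $1-c(\{i,j\})$ equals $1$.
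The claim follows from Lemma~\ref{lem: step}.
\end{proof}

In other words, $Q$ is a pyramid over $F_i$.
A pyramid is also the reason for the small diameter of the chordal graph polytope \cite[Corollary 3.13]{LR23}.
There the whole polytope is a pyramid, with apex $c_\KK$.

\begin{proposition}
\label{prop: upper}
For all DAGs $\GG$ and $\HH$ on $[n]$ we have $d(\GG,\HH)\leq4$ and $d(\GG,\KK)\leq3$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem: step} to the coordinate $c([n])$.
In at most one step we get from $c_\GG$ to the imset of a DAG in which $[n]$ has a top, and hence to a vertex of some $F_a$.
In the same way, $c_\HH$ is within one step of a vertex of some $F_b$.
Choose $i\neq j$ with $a,b\in\{i,j\}$.
By Proposition~\ref{prop: hub}, both $c_\GG$ and $c_\HH$ are within two steps of $c_{\MM_{ij}}$.
Since $c_\KK\in F_i$, we also have $d(\MM_{ij},\KK)=1$.
\end{proof}

The bound $4$ is attained as soon as there is room for two disjoint triangles.

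\begin{proposition}
\label{prop: lower}
Let $[n]=X\sqcup Y$ with $|X|,|Y|\geq3$, and let $\HH$ be the disjoint union of complete DAGs on $X$ and on $Y$.
Then $d(\EE,\HH)\geq4$.
\end{proposition}

To exclude shorter walks we need a necessary condition for adjacency.
We obtain it by exchanging parent sets, as in \cite[Proposition 2.15]{R23}.
It is an instance of the rhombus criterion of \cite{LR23}.
Below, $e_{ab}$ denotes the unit vector of the coordinate $\{a,b\}$.

\begin{lemma}
\label{lem: exchange}
Let $\GG$ and $\HH$ be DAGs with $d(\GG,\HH)\leq1$.
\begin{enumerate}
\item Let $[n]=X\sqcup Y$. Suppose that $X$ is ancestral in both DAGs, or that $X$ and $Y$ are both ancestral in $\GG$. Then $c_\GG^X=c_\HH^X$ or $c_\GG^Y=c_\HH^Y$.
\item If $\GG=\EE$, then at most one node of $\HH$ has parents.
\item If $a$ and $b$ are sources of $\GG$, while $\pa_\HH(a)=\emptyset$ and $\pa_\HH(b)=\{a\}$, then $c_\HH=c_\GG+e_{ab}$.
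\end{enumerate}
\end{lemma}

\begin{proof}
Let $\DD$ have the parent sets of $\GG$ on $X$ and those of $\HH$ on $Y$.
Let $\DD'$ have the parent sets of $\HH$ on $X$ and those of $\GG$ on $Y$.
Under either hypothesis of (1), each of these directed graphs has $X$ or $Y$ as an ancestral set.
A directed cycle that meets an ancestral set is contained in it.
So a directed cycle of $\DD$ or $\DD'$ would lie within $X$ or within $Y$, and would be a cycle of $\GG$ or $\HH$.
Hence $\DD$ and $\DD'$ are DAGs, and \eqref{eq: additive} gives
\[
c_\DD+c_{\DD'}=c_\GG+c_\HH.
\]
Since $\conv(c_\GG,c_\HH)$ is a face, the vertex $c_\DD=c_\GG^X+c_\HH^Y$ equals $c_\HH$ or $c_\GG$.
This proves (1).

For (2), let $v$ have a parent in $\HH$ and take $X=\{v\}$.
Then $c_\HH^X\neq0=c_\EE^X$, so $c_\HH^Y=0$ and no other node has a parent.

For (3), take $X=\{a,b\}$, which is ancestral in both DAGs.
Here $c_\GG^X=0$ and $c_\HH^X=e_{ab}$, so $c_\GG^Y=c_\HH^Y$.
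\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: lower}]
Suppose that there are DAGs $\GG_1$ and $\GG_2$ with
\[
d(\EE,\GG_1)\leq1,\qquad d(\GG_1,\GG_2)\leq1,\qquad d(\GG_2,\HH)\leq1.
\]
By Lemma~\ref{lem: exchange}(2), there is a node $i$ such that all arcs of $\GG_1$ point to $i$.

Both $X$ and $Y$ are ancestral in $\HH$.
By Lemma~\ref{lem: exchange}(1) we may therefore assume, after possibly swapping the names of $X$ and $Y$, that $c_{\GG_2}^X=c_\HH^X$.
This vector indicates the subsets of $X$, whichever complete DAG on $X$ we use.
So we may replace the parent sets of $\GG_2$ on $X$ by those of any complete DAG on $X$.
The result is acyclic because $X$ is ancestral in it, and it has the same imset by \eqref{eq: additive}.
As $|X|\geq3$, we can choose this complete DAG so that its first two nodes $a$ and $b$ are different from $i$.

Now Lemma~\ref{lem: exchange}(3) applies to $\GG_1$ and $\GG_2$, and gives
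\[
c_{\GG_2}=c_{\GG_1}+e_{ab}.
\]
A third node $k\in X$ is adjacent to $a$ in $\GG_2$, and hence also in $\GG_1$.
Since $a\neq i$, this forces $k=i$, and so $i\in X$.

Let $\GG_3$ be $\GG_1$ with the arc $a\to b$ added.
This is a DAG with $c_{\GG_3}=c_{\GG_1}+e_{ab}=c_{\GG_2}$, and all nodes of $Y$ are sources in it.
Let $y$ and $z$ be the first two nodes of $Y$ in $\HH$.
Lemma~\ref{lem: exchange}(3), applied to $\GG_3$ and $\HH$, gives $c_\HH=c_{\GG_3}+e_{yz}$.
Thus $\HH$ has only one arc inside $Y$, which contradicts $|Y|\geq3$.
\end{proof}

Propositions~\ref{prop: upper} and~\ref{prop: lower} together give our main result.

\begin{theorem}
\label{thm: main}
For every $n\geq6$ we have $\diam\CIM_n=4$.
\end{theorem}

For $n\leq4$ the diameter is attained by the empty and the complete DAG \cite{R23}.
For $n\geq6$ it is not, since the distance between these two stops growing at $n=4$.

\begin{corollary}
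\label{cor: empty complete}
For every $n\geq4$ we have $d(\EE,\KK)=3$.
\end{corollary}

\begin{proof}
The upper bound is part of Proposition~\ref{prop: upper}.
Suppose that $d(\EE,\GG)\leq1$ and $d(\GG,\KK)\leq1$.
By Lemma~\ref{lem: exchange}(2), all arcs of $\GG$ point to one node $i$.
Order $\KK$ so that its first two nodes $a$ and $b$ are different from $i$.
Then $c_\KK=c_\GG+e_{ab}$ by Lemma~\ref{lem: exchange}(3).
So $\KK$ has only one arc avoiding $i$, which is false for $n\geq4$.
\end{proof}

In the proof of Proposition~\ref{prop: upper}, the middle vertex of the walk depends on its two ends.
In fact, one middle vertex serves all pairs.

\begin{proposition}
\label{prop: radius}
Let $i\neq j$. Then $d(\GG,\MM_{ij})\leq2$ for every DAG $\GG$ on $[n]$.
In particular, the graph of $\CIM_n$ has radius $2$ for $n\geq4$.
\end{proposition}

\begin{proof}
Suppose first that $[n]\setminus\{i\}$ has no top in $\GG$.
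Let $\GG^i$ arise from $\GG$ by deleting all arcs at $i$ and then making every other node a parent of $i$.
The face given by $c(S)=c_\GG(S)$ for all $S\not\ni i$ contains $c_\GG$ and $c_{\GG^i}$.
At a vertex of this face, only $i$ can be the top of $[n]$.
So $c_{\GG^i}$ is its only vertex with $c([n])=1$, and $d(\GG,\GG^i)\leq1$ by Lemma~\ref{lem: step}.
As $c_{\GG^i}\in F_i$, Proposition~\ref{prop: hub} finishes this case.
The same argument applies if $[n]\setminus\{j\}$ has no top.

Suppose next that $[n]$ has a top $k$.
If $k\in\{i,j\}$, then $d(\GG,\MM_{ij})=1$.
Otherwise $c_\GG$ is adjacent to $c_{\MM_{ik}}$, which lies in $F_j$ and is therefore adjacent to $c_{\MM_{ij}}$.

In the remaining case, $[n]\setminus\{i\}$ has a top $s$, the set $[n]\setminus\{j\}$ has a top $t$, and $[n]$ has none.
If $s\neq j$ and $t\neq i$, then acyclicity gives $s=t$, and this node is a top of $[n]$.
So by symmetry we may assume that $s=j$.
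An arc $i\to j$ would make $j$ the top of $[n]$.
An arc $j\to i$ would make $i$ the top of $[n]$ if $t=i$, and would close the cycle $i\to t\to j\to i$ otherwise.
Hence $i$ and $j$ are non-adjacent, and $j$ has no children.
Adding the arc $i\to j$ gives a vertex of $F_j$, which is adjacent to $c_\GG$ by Theorem~\ref{thm: add arc} and to $c_{\MM_{ij}}$ by Proposition~\ref{prop: hub}.

For $n\geq4$, the radius is at least $2$ by Corollary~\ref{cor: empty complete}.
\end{proof}

\begin{example}
Let $\HH$ be the disjoint union of complete DAGs on $\{1,2,3\}$ and $\{4,5,6\}$.
The set $\{2,\dots,6\}$ has no top in $\EE$ or in $\HH$.
With the notation of the last proof,
\[
\EE,\quad\EE^1,\quad\MM_{12},\quad\HH^1,\quad\HH
\]
is therefore a shortest walk from $\EE$ to $\HH$ in $\CIM_6$.
These five DAGs have $0$, $5$, $14$, $9$, and $6$ arcs.
\end{example}

\section{Discussion}

The diameter of $\CIM_n$ is $n-1$ for $n\leq4$ by the computations in \cite{R23}, and it is $4$ for $n\geq6$ by Theorem~\ref{thm: main}.
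For $n=5$ our results give only $3\leq\diam\CIM_5\leq4$.
Among fixed skeletons, the path is extremal for a given number of edges, and also among triangle-free graphs with a given number of nodes.
If triangles are allowed, the largest diameter on $n\geq2$ nodes lies between $\lfloor(n-1)/2\rfloor$ and $n-2$, and we do not know whether the path is still extremal.

The short walks of Section~\ref{subsec: whole} pass through an almost complete DAG, and they need not improve a given score at each step.
Walks that must do so admit no constant bound.
For example, give weight $1$ to the coordinates $\{k,k+1\}$, $1\leq k<n$, and weight $-n$ to all others.
The vertices of non-negative value are those of a face which is an $(n-1)$-dimensional cube.
An improving walk from $c_\EE$ to the optimum therefore takes $n-1$ steps, although the two vertices are at distance at most $4$.
It would be interesting to know whether a search that occasionally steps through one of the vertices $c_{\MM_{ij}}$ can exploit this difference for scores that come from data.

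\end{document}
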